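# The weak limits of hybrid Dirichlet priors for functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** Hybrid Dirichlet priors describe a sample of curves as recombinations of $k$ canonical curves. Their limits as $k\to\infty$ have been studied at finitely many co-ordinates, under two sufficient conditions on the labelling measure. We treat arbitrary labelling measures and whole curves, in the topology of convergence in measure. For canonical curves with non-atomic marginals, we characterize tightness and identify every limit. In a limit, some canonical curves are shared by the population and the others are drawn afresh for each new hybrid. For Gaussian canonical curves whose covariance is almost everywhere non-zero, we give necessary and sufficient conditions for convergence and determine when two limits coincide. We also obtain two-sided error bounds, find the scaling that Gaussian copula labels need for a functional limit and correct a condition in the earlier theorem.

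*Keywords*: Bayesian non-parametrics; Dirichlet process; Functional data; Labelling measures; Species sampling priors; Weak convergence

## 1. Introduction

Mixture models for functional data are often fitted with a large number $k$ of components, so it matters what the prior becomes as $k$ grows. The symmetric finite Dirichlet prior converges to a Dirichlet process (DP) (Muliere and Secchi, 1995; Ishwaran and Zarepour, 2002). Error bounds for this approximation are given by Nguyen *et al.* (2020) and Catalano and Lavenant (2024).

The question is harder when a curve can change component along its domain. In the hybrid Dirichlet prior $\mathrm{hDP}_k(\alpha q,G_0)$ of Petrone *et al.* (2009), a label process selects one of $k$ canonical curves at each co-ordinate. Their theorem 2 concerns $m$ fixed co-ordinates and $\alpha_k\to\alpha\in(0,\infty)$. It states that the limit is a DP if the labelling measures $q_k$ tend pointwise to 0, and a hybrid DP if they tend to a probability measure. They leave open both general conditions on $q_k$ and the functional case. Nguyen and Gelfand (2011) studied the Gaussian copula label process further, including its behaviour for large $k$. We know of no later solution of either problem.

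Here we address both, for jointly measurable curves and labels.

(a) If the marginals of $G_0$ are non-atomic, the priors are tight if and only if the labels satisfy a continuity condition uniformly in $k$. We describe all the limits and show that each is attained (theorem 1).

(b) If $G_0$ is Gaussian with almost everywhere non-zero covariance, we characterize convergence in terms of the labels and mass parameters alone (theorems 2 and 3).

(c) For non-atomic marginals and $\alpha_k\to\alpha\in(0,\infty)$, we characterize convergence to a DP of mass $\alpha$. At finitely many co-ordinates, with fixed mass and uniform label marginals, the distance from the DP with the same mean has exact order $1/k$ (theorem 4).

(d) Under the same assumptions on $G_0$ and $\alpha_k$, Gaussian copula labels on a cube, with powered exponential correlation and decay parameter $\phi_k$, have a functional limit if and only if $k^2\phi_k$ has a finite limit (theorem 5).

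We build on several earlier ideas. For $m=1$, the separation of labels into recurring ones and 'dust', and its relation to convergence, are due to Kingman (1978). Crane and Dempsey (2019), Janson (2018) and Campbell *et al.* (2018) gave representations of exchangeable sequences of finite label sets in which some labels, called blips, occur only once. Our private labels are their blips, now carried by regions of a continuum. Franzolini *et al.* (2025) use a related decomposition for partially exchangeable data. Our tightness condition is modelled on the Kolmogorov–Riesz criterion.

Section 2 defines the limiting priors, and Section 3 contains the main results. Section 4 applies them to particular label models, and Section 5 concludes. Proofs are in Appendix A.

## 2. Hybrid priors with shared and private labels

### 2.1. Curves and labels

Let $(D,\lambda)$ be a standard Borel probability space. Let $S$ be the Polish space of measurable functions $D\to\mathbb R$, modulo null sets, with metric

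$$d(f,g)=\int\min(|f-g|,1)\,\mathrm d\lambda .$$

We fix a jointly measurable version of $(f,x)\mapsto f(x)$. A subscript $x$ denotes the marginal at $x$. The *finite case* is $D=\{x_1,\dots,x_m\}$ with $\lambda$ uniform, so that $S=\mathbb R^m$.

The canonical curves have a law $G_0$ on $S$. We shall use two conditions.

* **(A)** $G_{0,x}$ is non-atomic for almost every $x$.
* **(G)** $G_0$ is the law of a jointly measurable Gaussian process whose covariance satisfies $K(x,y)\ne0$ for almost every $(x,y)$.

Condition (G) implies (A). It covers exponential and squared exponential covariances and constant Gaussian curves.

Let $\Gamma\subset S$ be the closed set of functions with values in $\mathbb Z^*=\mathbb Z\setminus\{0\}$. A *labelling measure* is a probability measure $q$ on $\Gamma$. We call positive labels *shared* and negative labels *private*. For $\gamma\sim q$, the *mass* of label $j$ is $w_q(j)=E\{\ell_j(\gamma)\}$, where $\ell_j(\gamma)=\lambda(\gamma=j)$.

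Take $\theta^*_j$, $j\in\mathbb Z^*$, independent and identically distributed (IID) from $G_0$ and independent of $\gamma$. Put

$$\eta(x)=\theta^*_{\gamma(x)}(x),\qquad Q=\text{law of }\eta\text{ given }(\theta^*_1,\theta^*_2,\dots).$$

Draws from $Q$ thus use the same curves for shared labels and fresh curves for private labels. Let $\Pi(\alpha,q)$ be the law of $G$ when $G|Q\sim\mathrm{DP}(\alpha Q)$. We allow $\alpha=\infty$, meaning $G=Q$, and $\alpha=0$, meaning that $G$ is a point mass at one draw from $Q$.

Write $G_q=E(Q)$, and let $\bar q$ be $q$ with all its labels made private. The family contains the known priors:

* labels in $\{1,\dots,k\}$ give $\mathrm{hDP}_k(\alpha q,G_0)$, and positive labels give the hybrid DP (Petrone *et al.* (2009), proposition 1);
* private labels alone give $\Pi(\alpha,\bar q)=\mathrm{DP}(\alpha G_q)$.

### 2.2. Convergence of labelling measures

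The names of private labels are irrelevant, so we set

$$\Delta(\gamma,\gamma')=\inf_\tau\lambda(\tau\gamma\ne\gamma'),\qquad W(q,q')=\inf E\{\Delta(\gamma,\gamma')\}.$$

Here $\tau$ ranges over permutations of $\mathbb Z^*$ that move only finitely many labels, all negative. The second infimum is over couplings of $q$ and $q'$. Both quantities are pseudometrics.

A *renaming* is an injection $\sigma:\mathbb Z^*\to\mathbb Z^*$ that keeps negative labels negative. It *releases* the shared labels that it makes private. Its *cost* $c_q(\sigma)$ is the largest mass of a released label, or 0 if there is none. Write $\sigma q$ for the law of $\sigma\gamma$, and define

$$\Lambda(q,q')=\inf_\sigma\{c_q(\sigma)+W(\sigma q,q')\}.$$

We write $q_k\rightsquigarrow q$ if $\Lambda(q_k,q)\to0$. In words, $q_k$ approaches $q$ once its labels have been renamed and some uniformly rare labels have been made private. We write $q\cong q'$ if $W(\sigma q,q')=0$ for a renaming of zero cost.

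Next, fix refining finite partitions $\mathcal D_r$ that generate the Borel sets of $D$, such as dyadic cubes. Their members are called *cells*. Let $X\sim\lambda$, and draw $X_r$ from $\lambda$ conditioned on the cell of $\mathcal D_r$ that contains $X$. Put $\omega_r(q)=\Pr\{\gamma(X)\ne\gamma(X_r)\}$. The continuity condition is

$$\lim_{r\to\infty}\limsup_{k\to\infty}\omega_r(q_k)=0. \tag{T}$$

It always holds if $D$ is finite or countable.

Finally, take $\gamma_1,\gamma_2,\dots$ IID from $q$ and, independently, sites $X_{il}$ IID from $\lambda$. The *configuration* $C_n$ is a partition of $\{1,\dots,n\}^2$. It joins $(i,l)$ and $(i',l')$ when $\gamma_i(X_{il})=\gamma_{i'}(X_{i'l'})$ and either $i=i'$ or the common label is shared. The *configuration probabilities* of $q$ are

$$\Pr(C_n=C,\ X_{il}\in A_{il}\text{ for all }i,l\le n),$$

as $n$, $C$ and the cells $A_{il}$ vary. In the finite case they amount to the probabilities of the patterns of ties among $n$ independent label vectors, for all $n$.

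## 3. Weak limits of hybrid Dirichlet priors

Throughout, $\alpha_k\in[0,\infty]$, the $q_k$ are arbitrary labelling measures and $\Pi_k=\Pi(\alpha_k,q_k)$. Convergence of priors means weak convergence of laws on the space of probability measures on $S$.

### 3.1. The class of limits

**Theorem 1.**

(a) If $\alpha_k\to\alpha\in[0,\infty]$ and $q_k\rightsquigarrow q$, then $\Pi_k\to\Pi(\alpha,q)$.

(b) If (T) holds, every subsequence has a further subsequence along which the hypotheses of part (a) hold for some $(\alpha,q)$.

(c) Under (A), the sequence $(\Pi_k)$ is tight if and only if (T) holds. Hence every weak limit has the form $\Pi(\alpha,q)$.

(d) Every $\Pi(\alpha,q)$ is the limit of a sequence $\mathrm{hDP}_k(\alpha_kq_k,G_0)$ with $0<\alpha_k<\infty$.

In the finite case, the identity renaming in part (a) gives theorem 2(b) of Petrone *et al.* (2009). Releasing every label gives their theorem 2(a), provided that $\max_{j>0}w_{q_k}(j)\to0$ and that the probabilities of the patterns of ties in one label vector converge.

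Their printed condition, $q_k(j_1,\dots,j_m)\to0$, is not sufficient. Let $m=2$, $\gamma(x_1)=1$ and $\gamma(x_2)$ be uniform on $\{1,\dots,k\}$. Every label vector has probability at most $1/k$, yet $G_{x_1}$ is a point mass for every $k$. Under (A) and for $0<\alpha<\infty$, the limit therefore cannot be the stated DP. In fact $q_k\rightsquigarrow\delta_{(1,-1)}$, and the limit is the product of a random point mass and an independent $\mathrm{DP}(\alpha G_{0,x_2})$. Uniform label marginals, as used in their applications, exclude this difficulty.

### 3.2. Necessary and sufficient conditions

**Theorem 2.** Assume (G), and let $\alpha_k\to\alpha\in(0,\infty]$. The following statements are equivalent:

(a) $\Pi_k$ converges;

(b) $q_k\rightsquigarrow q$ for some $q$;

(c) condition (T) holds and every configuration probability of $q_k$ converges.

The limit is then $\Pi(\alpha,q)$, and $q$ is unique up to $\cong$.

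By theorem 1, convergence for one such Gaussian $G_0$ therefore implies convergence for every $G_0$. Some dependence in $G_0$ is needed. If $m=2$ and $G_0$ is a product measure, the labels $(1,1)$ and $(1,2)$ give the same prior, so $q_k$ may alternate between them.

To remove the assumption on $\alpha_k$, we need to know when two limits coincide. Rename the shared labels of $q$ as even numbers. Let $\gamma^+$ be $\gamma$ with each private label $-l$ replaced by the new shared label $2l-1$. For $\alpha<\infty$, put

$$q^\gamma=(\alpha q+\delta_{\gamma^+})/(\alpha+1).$$

Call a prior *degenerate* if it selects only point masses.

**Theorem 3.** Assume (G).

(a) $\Pi(\alpha,q)$ is degenerate if and only if $\alpha=0$ or $q$ is concentrated on a single label function with only shared labels. Degenerate priors $\Pi(\alpha,q)$ and $\Pi(\alpha',q')$ coincide if and only if $\bar q\cong\bar q'$.

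(b) Let $\Pi(\alpha,q)$ be non-degenerate and $\alpha\le\alpha'$. Then $\Pi(\alpha,q)=\Pi(\alpha',q')$ if and only if either

* $\alpha'=\alpha$ and $q\cong q'$, or
* $\alpha'=\alpha+1<\infty$ and $q^\gamma\cong q'$ for $q$-almost every $\gamma$.

Thus, under (G), an arbitrary sequence $\Pi_k$ converges if and only if (T) holds and all subsequential limits of $(\alpha_k,q_k)$ are related as in theorem 3. A non-degenerate limit has at most two representations up to $\cong$.

The second alternative does occur. For $m=1$, the prior $\mathrm{DP}(\alpha G_0)$ also arises with mass parameter $\alpha+1$, one shared label of mass $1/(\alpha+1)$ and private labels otherwise. The underlying identity is Dirichlet conjugacy. Nguyen and Gupta (2026) study the same unit shift for finite mixtures of Dirichlet densities.

### 3.3. Dirichlet process limits and rates

Let $W_d$ be the Wasserstein distance of order 1 built on $d$, and let $\mathcal W$ be the Wasserstein distance between priors built on $W_d$. With $\Phi$ the standard normal distribution function, put

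$$u_q(j)=\Pr\{\ell_j(\gamma)>0\},\qquad v=\operatorname*{ess\,inf}_x\operatorname{var}[\Phi\{\theta_1^*(x)\}].$$

**Theorem 4.** Let $0<\alpha<\infty$.

(a) Assume (A) and $\alpha_k\to\alpha$. Then $\Pi_k\to\mathrm{DP}(\alpha H)$ if and only if $\max_{j>0}w_{q_k}(j)\to0$ and $G_{q_k}\to H$ weakly.

(b) For any $G_0$, any $q$ and any renaming $\sigma$ with set of released labels $R$,

$$\frac{\alpha v}{2(1+\alpha)}\sum_{j\in R}w_q(j)^2\le\mathcal W\{\Pi(\alpha,q),\Pi(\alpha,\sigma q)\}\le\alpha\sum_{j\in R}w_q(j)\,u_q(j).$$

In the finite case $u_q(j)\le m\,w_q(j)$, and $v>0$ under (A), so the bounds agree up to constants. If $q_k$ has uniform marginals on $\{1,\dots,k\}$, then, whatever the dependence between the labels,

$$\frac{\alpha v}{2(1+\alpha)k}\le\mathcal W\{\mathrm{hDP}_k(\alpha q_k,G_0),\mathrm{DP}(\alpha G_{q_k})\}\le\frac{\alpha m}{k}.$$

## 4. Applications to label process models

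### 4.1. The copula model

Let $D=[0,1]^p$ with Lebesgue measure, and fix $0<h\le1$. Let $L_k$ be a centred Gaussian process with covariance $\exp(-\phi_k\|x-y\|^{2h})$, where $\phi_k\ge0$. Let $q_k$ be the law of $\lceil k\Phi(L_k)\rceil$. The cases $h=1$ and $h=\frac12$ are the squared exponential and exponential copula models.

Let $B$ be the centred Gaussian field with $B(0)=0$ and $E\{B(x)-B(y)\}^2=\|x-y\|^{2h}$. Take $Z$ standard normal and $U$ uniform on $(0,1)$, with $B$, $Z$ and $U$ independent. For $\kappa\ge0$, let $q^{(\kappa)}$ assign distinct private labels to the level sets of

$$x\mapsto\lfloor U+\sqrt{2\kappa}\,\Phi'(Z)B(x)\rfloor .$$

**Theorem 5.** Assume (A) and $\alpha_k\to\alpha\in(0,\infty)$. The priors $\mathrm{hDP}_k(\alpha_kq_k,G_0)$ converge if and only if $k^2\phi_k\to\kappa$ for some $\kappa<\infty$. The limit is then $\mathrm{DP}(\alpha G_{q^{(\kappa)}})$, and different values of $\kappa$ give different limits. If $k^2\phi_k\to\infty$, no subsequence converges.

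A fixed positive decay parameter therefore gives no functional limit, whereas $\kappa=0$ gives $\mathrm{DP}(\alpha G_0)$. For $h=1$ and $\kappa>0$ the field $B$ is linear. Each limiting hybrid is then assembled from independent canonical curves on parallel strips, with random direction, offset and common width.

### 4.2. Other priors on the labels

A hybrid species sampling prior has the form $E\{\Pi(\infty,\mathbf p)\}$ for a random labelling measure $\mathbf p$. This includes the model of Duan *et al.* (2007) and hybrid Dirichlet priors with random hyperparameters.

**Corollary 1.** Assume (A), and let $\mathbf p_k$ be random labelling measures. The priors $E\{\Pi(\infty,\mathbf p_k)\}$ are tight if and only if the measures $E(\mathbf p_k)$ satisfy (T). Every limit has the form $E\{\Pi(\infty,\mathbf p)\}$. Under (G), the priors converge if and only if (T) holds and the expected configuration probabilities converge.

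## 5. Final remarks

In the finite case with Gaussian errors, the likelihood of a fixed data set is a bounded, positive and continuous function of $G$. Convergence of the priors then gives convergence of the posteriors. We have not considered sample sizes that grow with $k$, or topologies such as the Skorohod topology. For canonical curves outside (G), the class of limits is known from theorem 1 whenever (A) holds, but which labelling measures give the same limit depends on $G_0$.

## Appendix A: Proofs

### A.1. Preliminaries

We use four standard results.

(i) Random probability measures $G_k$ on a Polish space converge in distribution to $G$ if and only if $E(G_k^{\otimes n})\to E(G^{\otimes n})$ weakly for every $n$. In particular these measures determine the law of $G$ (Aldous, 1985; Kallenberg (2005), chapter 3).

(ii) A sample of size $n$ from $G\sim\mathrm{DP}(\alpha Q)$ is obtained by drawing a Pólya urn partition of $\{1,\dots,n\}$ and giving its blocks independent draws from $Q$ (Blackwell and MacQueen, 1973). The law of the partition depends only on $\alpha$ and is continuous on $[0,\infty]$.

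(iii) For $0<\alpha<\infty$, the posterior given such a sample is $\mathrm{DP}(\alpha Q+\sum_i\delta_{\theta_i})$ (Ferguson, 1973).

(iv) For $0<\alpha<\infty$, we can write $G=\sum_i\pi_i\delta_{\eta_i}$, with the $\eta_i$ IID from $Q$ and independent of the weights. Moreover $E(\pi_i)=\alpha^{i-1}/(1+\alpha)^i$ (Sethuraman, 1994).

Let $\eta_1,\eta_2,\dots$ be conditionally IID from $Q$, built from label functions $\gamma_1,\gamma_2,\dots$. Write $M_n(q)=E(Q^{\otimes n})$ for the law of the first $n$.

**Lemma 1.** Fix $\alpha\in(0,\infty]$. If $Q$ is any random probability measure and $G|Q\sim\mathrm{DP}(\alpha Q)$, then the law of $G$ determines the law of $Q$.

*Proof.* In result (ii), the partition into singletons has positive probability and contributes $E(Q^{\otimes n})$. The other partitions involve only lower powers. Use induction on $n$ and result (i). ∎

For $f\in S$, let $\Omega_r(f)=E[\min\{|f(X)-f(X_r)|,1\}]$, so that $\omega_r(q)=E\{\Omega_r(\gamma)\}$. We have $|\Omega_r(f)-\Omega_r(g)|\le2d(f,g)$, and step functions on cells are dense in $S$. Hence $\Omega_r\to0$ uniformly on compact sets. For label functions,

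$$\Omega_r(\gamma)=1-\sum_jE[\Pr\{\gamma(X)=j\,|\,\mathcal D_r\}^2].$$

This decreases in $r$, by Jensen's inequality, and is unchanged by renaming.

Let $N_r$ be the number of cells of $\mathcal D_r$. Let $\gamma^{(r)}$ equal, on each cell, a label of largest measure in that cell. Since $\max_jp_j\ge\sum_jp_j^2$ for any probability vector,

$$d(\gamma,\gamma^{(r)})\le\Omega_r(\gamma). \tag{1}$$

In particular, $\gamma$ takes at most $N_r$ values outside a set of measure $\Omega_r(\gamma)$.

The definition of $W$ gives, for $j>0$,

$$|w_q(j)-w_{q'}(j)|\le W(q,q'),\qquad|\omega_r(q)-\omega_r(q')|\le2W(q,q'). \tag{2}$$

Also $W(\sigma q,\sigma q')\le W(q,q')$, because each admissible $\tau$ satisfies $\sigma\tau=\tau'\sigma$ for an admissible $\tau'$. By inequality (2), $c_q(\sigma'\sigma)\le c_q(\sigma)+c_{q'}(\sigma')+W(\sigma q,q')$. Therefore

$$\Lambda(q,q'')\le2\Lambda(q,q')+\Lambda(q',q''). \tag{3}$$

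**Lemma 2.** Give $S^n$ the sum metric. For any $q,q',\sigma$ and $r$, the Wasserstein distance between $M_n(q)$ and $M_n(q')$ is at most

$$nW(\sigma q,q')+\binom n2\left[\omega_r(q)+2\{N_rc_q(\sigma)\}^{1/2}\right].$$

The configuration probabilities of order $n$ of $q$ and $q'$ differ by at most $n^4\Lambda(q,q')$.

*Proof.* Permuting the private labels of each $\gamma_i$ does not change the law of the sample, even if the permutation depends on the labels. Couple $\sigma q$ and $q'$ nearly optimally, apply nearly optimal permutations and use the same canonical curves. The resulting hybrids agree wherever their labels agree. This gives the first term.

To compare $q$ with $\sigma q$, use the same $\gamma_1,\dots,\gamma_n$. For each released label $j$, choose an index $i$ that maximizes $\ell_j(\gamma_i)$. Give this index the old shared curve $\theta^*_j$ as its private curve, and give the other indices fresh curves. Given the labels, all the curves are independent with law $G_0$, so the new sample has law $M_n(\sigma q)$. The sum of the distances is at most

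$$\sum_{i<i'}\sum_{j\text{ released}}\min\{\ell_j(\gamma_i),\ell_j(\gamma_{i'})\}.$$

For $t>0$ we have $\min(a,b)\le\min(a,t)+a\,I(b>t)$. By inequality (1), $\sum_j\min\{\ell_j(\gamma),t\}\le N_rt+\Omega_r(\gamma)$. By independence and Markov's inequality, each pair $i<i'$ therefore contributes in expectation at most

$$N_rt+\omega_r(q)+t^{-1}\sum_{j\text{ released}}w_q(j)^2\le N_rt+\omega_r(q)+c_q(\sigma)/t .$$

Optimizing over $t$ proves the first assertion.

Releasing labels changes $C_n$ only if two entries in different rows carry the same released label. For a given pair this has probability at most $c_q(\sigma)$. The first coupling changes the configuration with probability at most $n^2W(\sigma q,q')$, up to an arbitrarily small error. This proves the second assertion. ∎

### A.2. Proof of theorem 1

*Part (a).* Choose $\sigma_k$ with $c_{q_k}(\sigma_k)\to0$ and $W(\sigma_kq_k,q)\to0$. By inequality (2), $\omega_r(q_k)\to\omega_r(q)$. In lemma 2, let $k\to\infty$ and then $r\to\infty$. This gives $M_n(q_k)\to M_n(q)$ for every $n$, and results (i) and (ii) complete the proof.

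*Part (b).* List the shared labels of positive mass of $q_k$ by decreasing mass. Call the masses $w_{k1}\ge w_{k2}\ge\dots$, adding zeros if necessary. Along a subsequence, $\alpha_k$ converges in $[0,\infty]$ and $w_{kj}\to w_j$ for each $j$, with $\sum_jw_j\le1$. Choose $J_k\to\infty$ so slowly that $\sum_{j\le J_k}|w_{kj}-w_j|\to0$.

Let $\sigma_k$ give the $j$th listed label the name $j$, for $j\le J_k$, and make all other labels private. Its cost is at most $1/J_k$. In each realization of $\sigma_kq_k$, rename the private labels $-1,-2,\dots$ by decreasing measure, breaking ties by their present names. Call the result $\tilde\gamma_k$. This last step moves the realization by zero in $\Delta$.

For $J\ge N_r$, inequality (1) gives $\lambda(\tilde\gamma_k<-J)\le\Omega_r(\tilde\gamma_k)$. Also

$$\limsup_kE\{\lambda(\tilde\gamma_k>J)\}\le\sum_{j>J}w_j .$$

Replace all values outside $[-J,J]$ by 1, which cannot increase $\Omega_r$, and apply inequality (1) again. Let $\mathcal F$ be the finite set of label functions that are constant on the cells of $\mathcal D_r$ and take values in $[-J,J]$. We obtain

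$$\limsup_kE\{d(\tilde\gamma_k,\mathcal F)\}\le\sum_{j>J}w_j+2\limsup_k\omega_r(q_k).$$

By (T), the right-hand side can be made arbitrarily small. Since $\Gamma$ is complete and separable, $(\tilde\gamma_k)$ is tight. Along a further subsequence its law converges weakly, and hence in $W_d$, to some $q$. As $W\le W_d$, we have $q_k\rightsquigarrow q$.

*Part (c).* Sufficiency follows from parts (a) and (b). Conversely, tightness of $(\Pi_k)$ implies tightness of the mean measures $G_{q_k}$. Hence $\sup_kE\{\Omega_r(\eta^{(k)})\}\to0$, where $\eta^{(k)}\sim G_{q_k}$. Put

$$b(x,y)=E[\min\{|\theta_1^*(x)-\theta_2^*(y)|,1\}].$$

The triangle inequality gives $b(x,y)\ge b(x,x)/2$, and $b(x,x)>0$ almost everywhere by (A). Different labels select independent curves. So, for $t>0$,

$$E\{\Omega_r(\eta^{(k)})\}\ge\frac t2\left[\omega_r(q_k)-\lambda\{x:b(x,x)\le t\}\right].$$

Taking the supremum over $k$, then $r\to\infty$ and then $t\to0$, gives (T).

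*Part (d).* Let $J=\lfloor k/2\rfloor$ and $\gamma\sim q$. Keep the labels $1,\dots,J$. Map $-1,\dots,-J$ into $\{J+1,\dots,k\}$ by an independent, uniformly chosen injection, and replace all other labels by 1. Call the resulting law $q_k$. Each label above $J$ has mass at most $1/(k-J)$. Releasing these labels shows that

$$\Lambda(q_k,q)\le1/(k-J)+E\{\lambda(|\gamma|>J)\}\to0 .$$

Choose $\alpha_k\in(0,\infty)$ tending to $\alpha$ and apply part (a). ∎

### A.3. Proof of theorem 2

For a random labelling measure $\mathbf p$, take the $\gamma_i$ conditionally IID from $\mathbf p$. Let $M(\mathbf p)$ be the law of $(\eta_i)_{i\ge1}$. Let $\mathcal C(\mathbf p)$ be the joint law of all the sites and configurations. It is determined by the expected configuration probabilities.

**Lemma 3.**

(a) $\mathcal C(\mathbf p)$ determines $M(\mathbf p)$. Under (G), the converse also holds.

(b) If $\mathcal C(\mathbf p)=\mathcal C(q')$ with $q'$ non-random, then $\mathbf p\cong q'$ almost surely.

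*Proof.* For part (a), condition on the sites and the configuration. The array $\{\eta_i(X_{il})\}$ then consists of independent blocks, each distributed as a canonical curve at the corresponding sites. So $\mathcal C(\mathbf p)$ determines the joint law of the sites and the array. By the strong law, these almost surely determine $\int_A\Phi(\eta_i)\,\mathrm d\lambda$ for every cell $A$, and hence determine $\eta_i$.

Conversely, $M(\mathbf p)$ determines the law of the $n\times n$ array given almost every choice of sites. Under (G) this law is a finite mixture, over the values of $C_n$, of Gaussian laws with a common mean. The covariance of two entries is $K(X_{il},X_{i'l'})\ne0$ if they lie in the same block, and is 0 otherwise. Distinct configurations thus give distinct covariance matrices $\Sigma$.

The following argument for the identifiability of such mixtures is classical (see Yakowitz and Spragins (1968)). Choose $t$ so that the numbers $t^{\mathrm T}\Sigma t$ are distinct. The centred characteristic functions at $st$ are then linearly independent exponentials in $s^2$. Hence the mixture weights are determined.

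For part (b), couple the two constructions so that they have the same sites and configurations. Write $\gamma_i$ and $\gamma_i'$ for their label functions. In each construction, the following statements hold almost surely:

* a shared label of positive mass appears in infinitely many rows;
* a shared label of zero mass never appears;
* a block with a private label lies in one row.

The blocks that meet several rows therefore define a bijection between the shared labels of positive mass of $\mathbf p$ and those of $q'$. Extend it to a random renaming $\sigma$ of zero cost. In each row, the remaining blocks match the private labels that appear.

Apply the strong law to each construction separately. For every label $j$ and cell $A$, the limiting frequency in row $i$ of the event $\{X_{il}\in A,\ \gamma_i(X_{il})=j\}$ is $\lambda(A\cap\{\gamma_i=j\})$, and likewise for $\gamma_i'$. Matched labels therefore occupy the same set, up to a null set, and labels that do not appear occupy null sets. Thus $\Delta(\sigma\gamma_i,\gamma_i')=0$ for all $i$.

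Almost surely, the empirical measures of $(\gamma_i)$ and $(\gamma_i')$ converge in $W_d$ to $\mathbf p$ and $q'$ respectively. Since every renaming is an isometry for $d$, it follows that $W(\sigma\mathbf p,q')=0$. ∎

If $q\cong q'$, then $\Lambda(q,q')=0$, and lemma 2 gives $\mathcal C(q)=\mathcal C(q')$. With lemma 3, this shows that $q\cong q'$ if and only if $\mathcal C(q)=\mathcal C(q')$. In particular $\cong$ is an equivalence relation.

We now prove the theorem. Statement (b) implies statement (a) by theorem 1. It implies statement (c) by inequality (2) and lemma 2.

Suppose that statement (a) or (c) holds. Then (T) holds, by theorem 1(c) or by assumption. So every subsequence has a further subsequence with a limit in the sense of $\rightsquigarrow$. Let $q$ and $q'$ be two such limits. Under statement (a), we have $\Pi(\alpha,q)=\Pi(\alpha,q')$, and lemmas 1 and 3(a) give $\mathcal C(q)=\mathcal C(q')$. Under statement (c), the same equality follows from lemma 2.

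Hence $q'\cong q$. By inequality (3), every subsequence has a further subsequence along which $\Lambda(q_k,q)\to0$. This proves statement (b) and the uniqueness. ∎

### A.4. Proof of theorem 3

By (A), for almost every $x$, the atoms of $Q_x$ are almost surely the distinct points $\theta_j^*(x)$, with masses $q_x(j)$, $j>0$. In particular, the sum $\|Q_x\|^2$ of the squared masses of the atoms is non-random.

*Part (a).* For $\alpha>0$, degeneracy means that $\eta_1=\eta_2$ almost surely. By (A), this is equivalent to $\gamma_1(X)=\gamma_2(X)>0$ almost surely, which is the stated condition. A degenerate prior is the law of $\delta_\eta$ with $\eta\sim G_q$. Since $M_n(\bar q)=G_q^{\otimes n}$, lemma 3 shows that $G_q=G_{q'}$ if and only if $\bar q\cong\bar q'$.

*Part (b).* Let $0<\alpha<\infty$. By result (iii), $\mathrm{DP}(\alpha Q)$ is the average of $\mathrm{DP}(\alpha Q+\delta_\eta)$ over $\eta\sim Q$. The private curves of $\eta$ can be regarded as new shared curves. Hence

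$$\Pi(\alpha,q)=\int\Pi(\alpha+1,q^\gamma)\,q(\mathrm d\gamma). \tag{4}$$

This proves sufficiency of the second alternative. Sufficiency of the first follows from theorem 1(a).

For necessity, note that $\alpha>0$. If $\alpha=\alpha'$, use lemmas 1 and 3. Suppose then that $\alpha<\alpha'$. By non-degeneracy, we can fix an $x$ at which $G_x$ is not almost surely a point mass and the description above holds for both representations. Then $q_x(j)<1$ and $q'_x(j)<1$ for all $j>0$.

Draw $z$ from $G_x$ and put $T=G_x(\{z\})$. With infinite mass parameter, $T$ has a discrete law. With finite $\alpha$, result (iii) shows that $T$ is $\mathrm{beta}(a+1,\alpha-a)$ given $a=\alpha Q_x(\{z\})\in[0,\alpha)$. Consequently $\alpha'<\infty$.

Put $s=\log\{t/(1-t)\}$, a change of variable that was also used by Nguyen and Gupta (2026). The density of $T$ at $t$ is

$$(1+\mathrm e^s)^{1-\alpha}F(s),\qquad F(s)=E\{\mathrm e^{as}/\mathrm B(a+1,\alpha-a)\},$$

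where $\mathrm B$ is the beta function. Both $a$ and $1/\mathrm B(a+1,\alpha-a)$ are bounded, so $F$ is entire. It is positive on the real line. If $\tilde F$ is the corresponding function for $(\alpha',q')$, then

$$\tilde F(s)/F(s)=(1+\mathrm e^s)^{\alpha'-\alpha}.$$

This identity extends to the strip $|\operatorname{Im}s|<\pi$. The left-hand side is meromorphic, so it has integer order at $\mathrm i\pi$, where $1+\mathrm e^s$ has a simple zero. Thus $n=\alpha'-\alpha$ is a positive integer.

Let $\theta_1,\dots,\theta_n$ be a Pólya urn sample from $\alpha Q$. By result (iii) and lemma 1, the measure $\alpha Q+\sum_i\delta_{\theta_i}$ has the law of $\alpha'Q'$. Hence $\|\alpha Q_x+\sum_i\delta_{\theta_i(x)}\|^2$ is almost surely constant.

Suppose that $n\ge2$, and let $z,z'$ be conditionally independent draws from $Q_x$. The urn partitions with block sizes $(n)$ and $(1,n-1)$ have positive probability. The same constant is therefore almost surely the value of $\|\cdot\|^2$ at each of

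$$\alpha Q_x+n\delta_z,\qquad\alpha Q_x+n\delta_{z'},\qquad\alpha Q_x+\delta_z+(n-1)\delta_{z'}.$$

The third measure is a proper convex combination of the first two. Strict convexity of the squared $\ell^2$-norm forces $z=z'$ almost surely, contrary to the choice of $x$.

Thus $n=1$. Now apply lemmas 1 and 3 to equation (4), with $\mathbf p=q^\gamma$. They give $q^\gamma\cong q'$ almost surely. ∎

### A.5. Proof of theorem 4

*Part (a).* Either side of the equivalence implies that $G_{q_k}\to H$. This gives (T), since the proof of theorem 1(c) used only tightness of the mean measures. Consider any subsequence along which $q_k\rightsquigarrow q$. Then $G_q=H$ and, by inequality (2),

$$\max_{j>0}w_{q_k}(j)\to\max_{j>0}w_q(j).$$

If this limit is 0, then $q$ has only private labels and $\Pi(\alpha,q)=\mathrm{DP}(\alpha H)$. Conversely, if $\Pi(\alpha,q)=\mathrm{DP}(\alpha H)$, lemma 1 gives $Q=H$ almost surely. Since $H_x=G_{0,x}$ is non-atomic for almost every $x$, all shared labels have zero mass. Theorem 1(b) now gives both implications.

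*Part (b).* For the upper bound, use result (iv) with the same weights and label functions for both priors. For $j\in R$, give the curve $\theta_j^*$ to the first index $i$ with $\ell_j(\gamma_i)>0$, and give fresh curves to the others. As in lemma 2, this is a valid coupling. It satisfies

$$E\{d(\eta_i,\eta_i')\}\le(i-1)\sum_{j\in R}w_q(j)\,u_q(j).$$

The bound follows because $\sum_i(i-1)E(\pi_i)=\alpha$.

For the lower bound, consider

$$\Psi(G)=\int\left(\int\Phi\,\mathrm dG_x\right)^2\lambda(\mathrm dx).$$

Since $|\Phi(a)-\Phi(b)|\le\min(|a-b|,1)$, the function $\Psi$ is 2-Lipschitz for $W_d$. Two draws from $G$ use the same canonical curve at $x$ with probability

$$\Big\{1+\alpha\sum_{j>0}q_x(j)^2\Big\}\Big/(1+\alpha).$$

Otherwise their values at $x$ are independent. The expectations of $\Psi$ under the two priors therefore differ by

$$\frac{\alpha}{1+\alpha}\int\operatorname{var}[\Phi\{\theta_1^*(x)\}]\sum_{j\in R}q_x(j)^2\,\lambda(\mathrm dx).$$

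By Jensen's inequality this is at least $\alpha v(1+\alpha)^{-1}\sum_{j\in R}w_q(j)^2$. ∎

### A.6. Proof of theorem 5

Suppose first that $k^2\phi_k\to\kappa<\infty$. Put $Z=L_k(0)$ and write

$$L_k(x)=\exp(-\phi_k\|x\|^{2h})Z+\sqrt{2\phi_k}\,V_k(x),$$

where $V_k$ is a centred Gaussian field independent of $Z$. If $\phi_k=0$, take $V_k$ to be a copy of $B$. Since $\phi_k\to0$, the covariance of $V_k$ tends to

$$(\|x\|^{2h}+\|y\|^{2h}-\|x-y\|^{2h})/2 .$$

Also $V_k(0)=0$ and $E\{V_k(x)-V_k(y)\}^2\le\|x-y\|^{2h}$. Gaussian moment bounds and Kolmogorov's criterion give $V_k\to B$ in distribution in $C(D)$. As $k\phi_k\to0$ and $\Phi''$ is bounded, Taylor expansion gives, uniformly in $x$,

$$k\Phi\{L_k(x)\}=k\Phi(Z)+\sqrt{2\kappa}\,\Phi'(Z)V_k(x)+o_P(1).$$

Write $k\Phi(Z)=I_k+U_k$, with $I_k$ its integer part. Then $U_k$ is uniform and independent of $I_k$, and $|I_k/k-\Phi(Z)|\le1/k$. Hence $(U_k,Z,V_k)$ converges in distribution to the independent triple $(U,Z,B)$.

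The map $f\mapsto\lfloor f\rfloor$ is continuous in $S$ at every $f$ with $\lambda(f\in\mathbb Z)=0$. The limiting field has this property almost surely, because $U$ is uniform and independent of $(Z,B)$. Thus, in distribution in $S$,

$$\lceil k\Phi(L_k)\rceil-I_k-1\to\lfloor U+\sqrt{2\kappa}\,\Phi'(Z)B\rfloor .$$

Releasing all labels costs $1/k$, and the shift by $I_k+1$ then only changes private names. So $q_k\rightsquigarrow q^{(\kappa)}$, and theorem 1(a) gives the stated limit.

Next, let $k^2\phi_k\to\infty$ and $x\ne y$. Given $L_k(x)=z$, the variable $L_k(y)$ is normal with standard deviation

$$s_k=\{1-\exp(-2\phi_k\|x-y\|^{2h})\}^{1/2},$$

and $ks_k\to\infty$. The interval of values that have the same label as $z$ has length $O(1/k)$, uniformly for bounded $z$. Hence the probability of equal labels at $x$ and $y$ tends to 0. It follows that $\omega_r(q_k)\to1$ for every $r$. By theorem 1(c), no subsequence converges.

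It remains to distinguish the limits. Under $q^{(\kappa)}$, the probability of equal labels at $x\ne y$ is

$$e_\kappa(x,y)=E\left[\{1-\sqrt{2\kappa}\,\Phi'(Z)|B(x)-B(y)|\}_+\right],$$

which is strictly decreasing in $\kappa$. Let $a(x,y)=E[\min\{|\theta_1^*(x)-\theta_1^*(y)|,1\}]$, and let $b$ be as in Section A.2. For $\eta\sim G_{q^{(\kappa)}}$,

$$E[\min\{|\eta(x)-\eta(y)|,1\}]=\{e_\kappa a+(1-e_\kappa)b\}(x,y).$$

If two values of $\kappa$ gave the same limit, then $a=b$ almost everywhere. This is impossible, because $E\{a(X,X_r)\}\to0$ whereas $E\{b(X,X_r)\}\ge E\{b(X,X)\}/2>0$. Considering subsequences along which $k^2\phi_k$ converges in $[0,\infty]$ completes the proof. ∎

### A.7. Proof of corollary 1

The mean measure of the $k$th prior is $G_{E(\mathbf p_k)}$, so necessity of (T) follows as in Section A.2.

Suppose that (T) holds. For each $k$, the quantity $E\{\omega_r(\mathbf p_k)\}$ decreases to 0 in $r$, so this convergence is uniform in $k$. Given $\varepsilon>0$, choose $r_s$ with $\sup_kE\{\omega_{r_s}(\mathbf p_k)\}\le\varepsilon4^{-s}$ for $s\ge1$. By Markov's inequality, each $\mathbf p_k$ lies with probability at least $1-\varepsilon$ in

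$$\mathcal B=\{q:\omega_{r_s}(q)\le2^{-s}\text{ for all }s\}.$$

By theorem 1, the set $\mathcal K$ of all priors $\Pi(\infty,q)$ is closed, and the image of $\mathcal B$ is relatively compact in it. Hence the random elements $\Pi(\infty,\mathbf p_k)$ of $\mathcal K$ form a tight sequence.

The map $q\mapsto\Pi(\infty,q)$ is a continuous surjection between Polish spaces. It has a universally measurable right inverse, by the Jankov–von Neumann theorem (Kechris (1995), theorem 18.1). So every subsequential limit in distribution can be written as $\Pi(\infty,\mathbf p)$. Along that subsequence the priors converge to $E\{\Pi(\infty,\mathbf p)\}$. This proves the first two assertions.

Under (G), theorem 2 and lemma 2 show that the configuration probabilities are well-defined, bounded and continuous functions on $\mathcal K$. Their expectations therefore converge along the same subsequence to those of $\mathbf p$. By lemma 3(a) and result (i), two subsequential limits give the same prior if and only if they give the same expected configuration probabilities. The last assertion follows. ∎
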